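\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{An energy identity for the exponential stability\\ of proximal controlled multipliers optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global exponential stability of the Prox-CMO dynamics, introduced by Cerone, Fosson, Pirrera, Re and Regruto for nonsmooth problems with equality constraints. A two-line identity shows that the proportional-integral loop contracts as soon as one explicit Euler step of the uncontrolled flow does, the step length being the ratio of the two gains. For the static controller, the theorem then follows from the triangle inequality, for a larger set of gains and with at least the original rate. Completing squares gives the two theorems on the dynamic controller. No secant matrices or Schur complements are needed. The original proofs use some parameter conditions that their statements omit, and we show by examples that these cannot be dropped.
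\end{abstract}

\section{Introduction}

Many methods for constrained optimization can be read as feedback loops, in which the Lagrange multipliers react to the violation of the constraints. Integral feedback gives the primal-dual flow of \cite{arr58}, which is exponentially stable for smooth, strongly convex costs and affine constraints of full row rank; see \cite{qu19}. Controlled multipliers optimization (CMO) \cite{cmo25} allows other laws, such as proportional-integral (PI) feedback. For smooth costs, \cite{cent26b} proves contraction for all PI gains.

Nonsmooth costs are usually handled with proximal operators, as in the proximal augmented Lagrangian flow \cite{dhingra19} and the proximal gradient flow \cite{has21}. The work \cite{cent26a} places a PI-controlled multiplier inside the proximal operator. Cerone, Fosson, Pirrera, Re and Regruto \cite{source} place it outside, and obtain two systems called static and dynamic Prox-CMO. Their main result is global exponential stability with an explicit rate: Theorem~1 of \cite{source} treats the static system, and Theorems~2 and~3 the dynamic one. Their proofs, the only ones we know of, represent the nonlinearities by state-dependent matrices and verify block matrix inequalities.

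This paper makes three contributions. First, we derive \cite[Theorem~1]{source} from one energy identity and the triangle inequality. Second, we prove the two dynamic theorems in the same elementary way. Third, we clarify the hypotheses. The proof of \cite[Theorem~1]{source} uses the bound $\mu\le 1/L_f$ on the proximal parameter, through Lemma~3 of that paper, and the proof of \cite[Theorem~3]{source} imposes two relations on the gains. Neither statement lists these conditions, and both are false without them. We prove each theorem under conditions no stronger than those of its original proof.

\subsubsection*{Organization}
Section~\ref{sec:background} recalls the dynamics, and Section~\ref{sec:approach} gives the identity. Sections~\ref{sec:static} and~\ref{sec:dynamic} treat the static and the dynamic controller. Section~\ref{sec:examples} collects the examples, which the proofs do not use, and Section~\ref{sec:conc} summarizes.

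\subsubsection*{Notation}
The norm $\|\cdot\|$ is Euclidean. Given two solutions of the same system, $\Delta\varphi$ is the difference between the values that a quantity $\varphi$ takes along them.

\section{Problem statement and background}\label{sec:background}

The underlying problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)+g(x)\quad\text{s.t.}\quad Cx+b=0,
\end{equation}
with the standing assumptions of \cite{source}.

\begin{assumption}\label{as:f}
The function $f$ is differentiable and $m_f$-strongly convex, with $m_f>0$, and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:g}
The function $g:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex.
\end{assumption}
\begin{assumption}\label{as:C}
The matrix $C\in\R^{m\times n}$ satisfies $CC^\top\succeq a_1I$, with $a_1>0$.
\end{assumption}

\subsection{Proximal operators}
For $\mu>0$, let $\prox_{\mu g}(y)$ be the minimizer of $g(\cdot)+\|\cdot-y\|^2/(2\mu)$. The minimum value is the Moreau envelope $M_{\mu g}(y)$, whose gradient is
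\[
\nabla M_{\mu g}(y)=\frac{y-\prox_{\mu g}(y)}{\mu}\in\partial g(\prox_{\mu g}(y)).
\]
Let $p$ and $s$ be the increments of $\prox_{\mu g}$ and $\nabla M_{\mu g}$ from $y'$ to $y$. Since $\partial g$ is monotone,
\begin{equation}\label{eq:mono}
p+\mu s=y-y',\qquad p^\top s\ge0 .
\end{equation}
Hence $\|p\|^2+\mu^2\|s\|^2\le\|y-y'\|^2$, so $\prox_{\mu g}$ is nonexpansive and $\nabla M_{\mu g}$ is Lipschitz.

\subsection{The Prox-CMO dynamics}
Both systems of \cite{source} consist of the loop
\begin{equation}\label{eq:loop}
\begin{cases}
\dot x=-\nabla f(x)-\nabla M_{\mu g}(x+\mu\alpha)-C^\top\lambda,\\
\dot\lambda=k_pC\dot x+k_i(Cx+b),
\end{cases}
\end{equation}
with gains $k_p,k_i>0$, and of a feedback law for $\alpha\in\R^n$. Throughout, we set
\[
\tau\doteq k_p/k_i,\qquad K\doteq L_f+1/\mu .
\]
All the closed-loop vector fields below are globally Lipschitz, so solutions are unique and exist for all times.

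\begin{definition}
A system with state $\omega$ is globally exponentially stable with rate $r>0$ if it has an equilibrium $\omega^\star$ and there is a constant $c$ such that every solution satisfies
\[
\|\omega(t)-\omega^\star\|^2\le c\,e^{-rt}\|\omega(0)-\omega^\star\|^2,\qquad t\ge0.
\]
\end{definition}
This implies the decay $e^{-rt/2}$ stated in \cite{source}. To establish it, it suffices to find a positive definite quadratic form $V$ in $\Delta\omega$ such that
\begin{equation}\label{eq:criterion}
\dot V\le-rV\quad\text{for every pair of solutions.}
\end{equation}
Indeed, the time-$t$ map $\Phi_t$ then contracts the norm $\sqrt V$ by the factor $e^{-rt/2}$. By Banach's theorem, $\Phi_1$ has a unique fixed point $\omega^\star$. Every $\Phi_t$ commutes with $\Phi_1$ and therefore fixes $\omega^\star$, which is the required equilibrium.

\section{Proposed approach}\label{sec:approach}

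Take two solutions of \eqref{eq:loop}, with any law for $\alpha$, and put
\[
u=\Delta x,\qquad v=\Delta\lambda,\qquad q=\Delta\big[\nabla f(x)+\nabla M_{\mu g}(x+\mu\alpha)\big].
\]
We measure their distance by the classical primal-dual energy of \cite{arr58},
\[
W\doteq\|u\|^2+\|v\|^2/k_i .
\]

\begin{lemma}\label{lem:energy}
The energy satisfies
\begin{equation}\label{eq:energy}
\dot W=\frac{\|u-\tau q\|^2-\|u\|^2}{\tau}-\tau\|C^\top v\|^2-\tau\|\dot u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=C^\top v$. By \eqref{eq:loop}, $\dot u+w=-q$ and $\dot v=k_iC(u+\tau\dot u)$. Thus
\begin{align*}
\dot W&=2u^\top\dot u+2w^\top(u+\tau\dot u)=-2u^\top q+2\tau w^\top\dot u\\
&=-2u^\top q+\tau\big(\|q\|^2-\|w\|^2-\|\dot u\|^2\big).\qedhere
\end{align*}
\end{proof}

Under Assumption~\ref{as:C}, the second term of \eqref{eq:energy} damps the multiplier:
\begin{equation}\label{eq:dual}
\tau\|C^\top v\|^2\ge k_pa_1\,\|v\|^2/k_i .
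\end{equation}
In the first term, $u-\tau q$ is the difference between the two primal states after an Euler step of length $\tau$ taken with $\lambda=0$. We are left to estimate this step, in which the constraints play no part.

\section{Prox-CMO with static feedback}\label{sec:static}

The static law is $\alpha=-\nabla f(x)$. With $S(x)\doteq\prox_{\mu g}(x-\mu\nabla f(x))$, the loop becomes
\begin{equation}\label{eq:static}
\dot x=\frac{S(x)-x}{\mu}-C^\top\lambda,\qquad \dot\lambda=k_pC\dot x+k_i(Cx+b).
\end{equation}

\subsection{Convergence}

The next fact is standard; see \cite{has21} for its use in continuous time. We include the proof.

\begin{lemma}\label{lem:S}
Under Assumptions~\ref{as:f} and~\ref{as:g}, if $\mu\le2/(m_f+L_f)$, then $S$ is $(1-\mu m_f)$-Lipschitz.
\end{lemma}
\begin{proof}
As $\prox_{\mu g}$ is nonexpansive, it suffices to treat $x\mapsto x-\mu\nabla f(x)$. If $f$ is $C^2$, the Jacobian of this map is symmetric with eigenvalues in $[1-\mu L_f,1-\mu m_f]$, so its norm is at most $1-\mu m_f$. In general, mollify $f$: Assumption~\ref{as:f} is preserved with the same constants, and the gradients converge pointwise.
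\end{proof}

Our main result follows. Its second part is \cite[Theorem~1]{source}. The range of $\mu$ contains the range $\mu\le1/L_f$ used in the proof given there.

\begin{theorem}\label{th:static}
Suppose that Assumptions~\ref{as:f}--\ref{as:C} hold and $\mu\le2/(m_f+L_f)$. If $\tau\le\mu$, then \eqref{eq:static} is globally exponentially stable with rate
\[
\bar r=\min\big(m_f(2-\tau m_f),\ k_pa_1\big).
\]
In particular, for any $k_i>0$, $0<\varepsilon<3m_f/(4K-3m_f)$ and $k_p=\varepsilon k_i/K$, it is globally exponentially stable with rate
\begin{equation}\label{eq:rate1}
r=\min\Big(\frac32m_f\frac{1+\varepsilon}{1-\varepsilon}-\frac{2\varepsilon K}{1-\varepsilon},\ k_pa_1\Big)>0 .
\end{equation}
\end{theorem}
\begin{proof}
Here $q=(u-\Delta S)/\mu$. By the triangle inequality and Lemma~\ref{lem:S},
\[
\|u-\tau q\|=\Big\|\Big(1-\frac\tau\mu\Big)u+\frac\tau\mu\,\Delta S\Big\|\le(1-\tau m_f)\|u\| .
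\]
Inserting this and \eqref{eq:dual} in \eqref{eq:energy} gives
\[
\dot W\le-m_f(2-\tau m_f)\|u\|^2-k_pa_1\|v\|^2/k_i\le-\bar r\,W,
\]
which is \eqref{eq:criterion}.

For the second part, both $L_f$ and $1/\mu$ are at least $m_f$, so $K\ge2m_f$ and $\varepsilon<1$. Then $\tau=\varepsilon/K$ satisfies $\tau<\mu$ and $m_f(2-\tau m_f)>\frac32m_f$. The first entry in \eqref{eq:rate1} equals $\frac32m_f-\frac{\varepsilon}{1-\varepsilon}(2K-3m_f)$, which lies in $(0,\frac32m_f)$ by the bounds on $\varepsilon$. Hence $0<r\le\bar r$.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof in \cite{source} constructs secant matrices for $\nabla f$ and $\prox_{\mu g}$ in order to write $q=Zu$. It bounds $Z+Z^\top$ from below, by a matrix lemma of \cite{qu19}, and $ZZ^\top$ from above. It then takes a Schur complement for the Lyapunov function $\rho\|u\|^2+\|v\|^2$, compares the two signs of $\rho-k_i$, and tunes $\rho$. Our energy corresponds to $\rho=k_i$. The simplification comes from keeping $u^\top q$ and $\|q\|^2$ together in the single square $\|u-\tau q\|^2$. Neither needs its own estimate, and nothing is left to tune.

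The closest calculation we know is in the proof of \cite[Theorem~3]{cent26a}. It also differentiates a diagonal energy directly, and uses firm nonexpansiveness to prove asymptotic convergence of a different system with $k_p=k_i$. The exponential rate of \cite[Theorem~4.2]{cent26b} concerns smooth costs. It relies on a change of variables, a metric with a cross term, and a lemma on saddle matrices built from the Hessian. It does not cover \eqref{eq:static}, since $x-S(x)$ is in general not a gradient.

\section{Prox-CMO with dynamic feedback}\label{sec:dynamic}

The dynamic law is
\begin{equation}\label{eq:alpha}
\dot\alpha=k_1\big(\nabla f(x)+C^\top\lambda\big)+k_2\alpha+k_3\nabla M_{\mu g}(x+\mu\alpha),\qquad k_1,k_3>0 .
\end{equation}
Put $a=\Delta\alpha$, $d=\Delta\nabla f(x)$ and $s=\Delta\nabla M_{\mu g}(x+\mu\alpha)$, so that $q=d+s$. Assumption~\ref{as:f} and \eqref{eq:mono} give
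\begin{equation}\label{eq:basic}
u^\top d\ge m_f\|u\|^2,\qquad\|d\|\le L_f\|u\|,\qquad-u^\top s\le\mu a^\top s-\mu\|s\|^2 .
\end{equation}
The Lyapunov functions in this section are those of \cite{source}, up to a constant factor.

\subsection{Convergence for unconstrained problems}

Without constraints, $\lambda$ is deleted from \eqref{eq:loop} and \eqref{eq:alpha}. The following is \cite[Theorem~2]{source}.

\begin{theorem}\label{th:unc}
Suppose that Assumptions~\ref{as:f} and~\ref{as:g} hold and
\[
k_2<k_2^{\rm crit}\doteq-k_3-\frac{\mu k_1^2L_f^2}{2k_3m_f}.
\]
Then the unconstrained system is globally exponentially stable with rate $r=\min\big(m_f,\,2(k_2^{\rm crit}-k_2)\big)$.
\end{theorem}
\begin{proof}
Let $V=\|u\|^2+\frac\mu{k_3}\|a\|^2$. From $\dot u=-d-s$, $\dot a=k_1d+k_2a+k_3s$ and \eqref{eq:basic},
\[
\dot V\le-2m_f\|u\|^2+\frac{2\mu k_1L_f}{k_3}\|a\|\|u\|+2\mu\big(2a^\top s-\|s\|^2\big)+\frac{2\mu k_2}{k_3}\|a\|^2 .
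\]
The second term is at most $m_f\|u\|^2+\frac{\mu^2k_1^2L_f^2}{k_3^2m_f}\|a\|^2$, and the third is at most $2\mu\|a\|^2$. Therefore
\[
\dot V\le-m_f\|u\|^2-2(k_2^{\rm crit}-k_2)\frac\mu{k_3}\|a\|^2\le-rV.\qedhere
\]
\end{proof}

\subsection{Convergence for constrained problems}

\begin{theorem}\label{th:con}
Suppose that Assumptions~\ref{as:f}--\ref{as:C} hold, and set
\[
\beta\doteq k_1/k_3,\qquad\nu\doteq-2k_2-k_3\big[(2-\beta)^2+\beta^2\mu/\tau\big].
\]
If $\tau K^2<2m_f$ and $\nu>0$, then the system \eqref{eq:loop}, \eqref{eq:alpha} is globally exponentially stable with rate $\bar r=\min(2m_f-\tau K^2,\ k_pa_1,\ \nu)$.
\end{theorem}
\begin{proof}
Let $V=W+\frac\mu{k_3}\|a\|^2$. Since $\dot a=-k_1\dot u+k_2a+(k_3-k_1)s$, Lemma~\ref{lem:energy} and \eqref{eq:basic} give
\begin{align*}
\dot V\le{}&-2m_f\|u\|^2-\tau\|C^\top v\|^2+\frac{2\mu k_2}{k_3}\|a\|^2+\big[\tau\|d+s\|^2-\mu\|s\|^2\big]\\
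&+\big[2\mu(2-\beta)a^\top s-\mu\|s\|^2\big]+\big[-2\mu\beta a^\top\dot u-\tau\|\dot u\|^2\big].
\end{align*}
Completing squares bounds the last two brackets by $\mu(2-\beta)^2\|a\|^2$ and $\mu^2\beta^2\|a\|^2/\tau$. The first bracket is at most $\tau K^2\|u\|^2$. Indeed, by the Cauchy--Schwarz inequality,
\[
\tau\big(L_f\|u\|+\|s\|\big)^2\le\Big(\frac{L_f^2}{K^2}+\frac\tau\mu\Big)\big(\tau K^2\|u\|^2+\mu\|s\|^2\big),
\]
and the first factor on the right is at most $1$, because $L_f^2+\tau K^2/\mu\le L_f^2+2L_f/\mu\le K^2$. With \eqref{eq:dual}, we obtain
\[
\dot V\le-(2m_f-\tau K^2)\|u\|^2-k_pa_1\frac{\|v\|^2}{k_i}-\nu\frac\mu{k_3}\|a\|^2\le-\bar rV.\qedhere
\]
\end{proof}

The statement of \cite[Theorem~3]{source} involves auxiliary constants $\gamma,\varepsilon,\delta$. Its proof ties them to the gains by
\begin{equation}\label{eq:ties}
k_1=k_3=\mu\gamma k_i,\qquad\varepsilon=\gamma k_pK^2,\qquad\delta=\varepsilon-\frac{\varepsilon^2}{k_2K^2}.
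\end{equation}
That theorem is thus contained in the case $\beta=1$.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{as:f}--\ref{as:C} and \eqref{eq:ties} hold, and that
\[
\delta<\frac{2m_fk_1}{\mu}+\frac{k_1^2}{\mu k_2},\qquad k_2<\min\Big(k_2^{\rm crit},\,-\frac{2k_1^2}{\gamma k_p}-2\gamma k_p\Big).
\]
Then the system \eqref{eq:loop}, \eqref{eq:alpha} is globally exponentially stable with rate
\begin{equation}\label{eq:rate3}
r=\min\Big(2(k_2^{\rm crit}-k_2),\ k_pa_1,\ -\frac{k_2}2,\ 2m_f+\frac{k_1}{k_2}-\frac{\mu\delta}{k_1}\Big).
\end{equation}
\end{corollary}
\begin{proof}
We have $k_2<0$ and $\gamma k_p=k_1\tau/\mu$, so $\mu\delta/k_1\ge\mu\varepsilon/k_1=\tau K^2$. Thus $2m_f-\tau K^2$ exceeds the last entry in \eqref{eq:rate3}, which is positive by the bound on $\delta$. The bound on $k_2$ gives $-k_2>2k_1(\mu/\tau+\tau/\mu)\ge k_1(1+\mu/\tau)$, so $\nu>-k_2$. Hence Theorem~\ref{th:con} applies, and $\bar r\ge r>0$.
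\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A bound on $\mu$ is needed in the static case}
Take $\mu=1$, the constraint $x_1+x_2=0$, and
\[
f(x)=\tfrac12(x_1+2x_2)^2+\tfrac12x_2^2,\qquad g(x)=|x_2| .
\]
Then $m_f=3-2\sqrt2$ and $L_f=3+2\sqrt2$, so $0<3m_f/(4K-3m_f)<1$, and the hypotheses printed in \cite[Theorem~1]{source} can be met. For $x=(\theta,-\theta)$ with $|\theta|\le\frac12$, we find $x-\nabla f(x)=(2\theta,2\theta)$ and $S(x)=(2\theta,0)$. Each such $x$, with $\lambda=\theta$, is an equilibrium of \eqref{eq:static}. No choice of gains makes this system globally exponentially stable.

\subsection{The gain relations are needed in Corollary~\ref{cor}}
Take $n=1$, $f(x)=x^2/2$, $g(x)=|x|$, $C=1$, $b=0$, and
\[
\mu=k_p=\gamma=1,\qquad k_1=4,\qquad k_2=-35,\qquad\varepsilon=4,\qquad\delta=4+4/35 .
\]
The last two formulas in \eqref{eq:ties} hold. The origin is an equilibrium, near which the system is linear with characteristic polynomial
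\[
z^3+(38-k_3)z^2+(113-2k_3+k_i)z+k_i(39-k_3).
\]
Both of the following choices satisfy all the inequalities printed in \cite[Theorem~3]{source}, and give $r=6/7$ in \eqref{eq:rate3}.

With $k_3=4$ and $k_i=4000$, we keep $k_1=k_3$ but not $k_3=\mu\gamma k_i$. Since $34\cdot4105<35\cdot4000$, the origin is unstable by the Routh--Hurwitz test.

With $k_3=k_i=1/4$, we keep $k_3=\mu\gamma k_i$ but not $k_1=k_3$. The polynomial changes sign on $(-1/10,0)$. The squared norm of some solution then decays more slowly than $e^{-t/5}$, so it is not $O(e^{-rt/2})$.

\subsection{Equilibria and minimizers}
The stability theorems concern the closed-loop equilibrium. Although \cite{source} identifies this point with the optimum, the two can differ. Take $\mu=1$, $f(x)=\|x\|^2/2$, $g(x)=|x_2|$ and the constraint $x_1+x_2=1$. Then $S\equiv0$, and the equilibrium of \eqref{eq:static} has $x=(\frac12,\frac12)$, whereas \eqref{eq:problem} is solved by $(1,0)$. Likewise, take $\mu=1$, $f(x)=(x-1)^2/2$, $g(x)=|x|$ and $k_1=k_3$ in Theorem~\ref{th:unc}. The equilibrium is $(x,\alpha)=(\frac12,0)$, whereas the minimizer is $0$.

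\section{Conclusions}\label{sec:conc}
Identity \eqref{eq:energy} separates the PI loop from the cost function. It reduces the stability of static Prox-CMO to the contraction of a relaxed proximal gradient step, and that of dynamic Prox-CMO to three elementary quadratic estimates. All three rates of \cite{source} follow under the conditions used in their original proofs.

\end{document}
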